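# BAYESIAN VARIABLE SELECTION FOR GENERALIZED LINEAR MODELS WITH BOUNDED COVARIATES AND SUMMABLE COEFFICIENTS: NEAR-MINIMAX RATES FOR EACH DESIGN

Claude

*Autonomous unpublished manuscript*

We study a one-parameter generalized linear model with $n$ observations, $K$ bounded covariates and a coefficient vector of bounded $\ell_1$ norm. We weaken the hypotheses of the posterior convergence theorem of Jiang [*Ann. Statist.* **35** (2007) 1487–1511] and obtain faster, explicit rates. For every covariate distribution and every nondegenerate sparsity class, including $\ell_q$ balls with $q\le1$, one spike-and-normal prior comes within a factor of order $\ln(nK)$ of the minimax squared Hellinger risk of a statistician who knows both. A discrete prior, built from the observed covariates and the $\ell_1$ bound, comes within a constant factor, apart from an additive term of order $(\ln K)(\ln n)^2/n$. In logistic regression with $\ln K\le n$, no method avoids an additive term of order $\ln K/(n\ln\ln K)$, and adaptation of this kind is impossible on $\ell_k$ balls with $1<k<\infty$.

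**1. Introduction.** Bayesian variable selection (BVS) places a prior on a subset $\gamma$ of the covariates $x_1,\dots,x_K$ and on their regression coefficients. Jiang [13] studied the resulting posterior in generalized linear models (GLM) with $K\gg n$. He assumed that $|x_j|\le1$ and that $\sum_j|\beta_j^*|$ is bounded, so no true coefficient has to vanish. His main theorem gives a Hellinger rate $\varepsilon$ when, among other conditions, some model size $r$ satisfies
$$r\ln K=o(n\varepsilon^2),\qquad \Delta(r)=o(\varepsilon^2). \tag{1}$$
Here $\Delta(r)$ is the sum of all but the $r$ largest $|\beta_j^*|$.

Condition (1) does not involve the distribution of the covariates, which we call the design. Yet when covariates are correlated, the selected ones can stand in for the omitted ones. We ask for the best rate that a given tail function $\Delta$ permits under a given design, and whether BVS attains it without knowing either.

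EXAMPLE. Let $K=n^2$. The table compares squared Hellinger rates. Its entries are derived in Remark 2.

| Situation | Limit of Theorem 1 of [13] | Theorem 2 below |
|---|---|---|
| $\beta_j^*=j^{-2}$, any design | $(\ln n/n)^{1/2}$ | $(\ln n/n)^{3/4}$ |
| The same, Poisson model, identity prior covariance | $n^{-1/5}$ | $(\ln n/n)^{3/4}$ |
| $\beta_j^*=\pm1/K$, any design | no conclusion | $(\ln n/n)^{1/2}$ |
| $\beta_j^*=\pm1/K$, cubic spline covariates | no conclusion | $(\ln n/n)^{8/9}$ |

Later Bayesian work on GLM has concentrated on exactly sparse coefficients; see Jeong and Ghosal [12], Guha and Pati [9] and Lee, Chae and Martin [14]. For normal linear regression, Castillo, Schmidt-Hieber and van der Vaart [2] prove oracle inequalities. Rigollet and Tsybakov [18] and Gao, van der Vaart and Zhou [4] obtain rates under approximate sparsity that are optimal for the least favorable designs. Van de Geer and Lederer [21] show that correlation improves the bounds for the Lasso.

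The closest result on optimality for each design is due to Zhang [23]. For normal regression with a fixed design and a given $\ell_q$ ball, his estimator is minimax up to a factor $(\ln K)^{1-q/2}$; its sharp worst-case factor is determined in [24]. When both the class and the design are known, local entropy methods give estimators that are optimal up to constants (Yang and Barron [22], Neykov [16]).

Here the design is random and unknown, the sparsity class is unknown, and the response follows any GLM of the kind treated in [13]. We always use the ordinary, untempered posterior. Theorem 1 contains the main theorem of [13], for the same prior. Theorems 2 and 3 show that a standard prior is optimal up to a logarithmic factor for all designs and nondegenerate sparsity classes at once. Theorem 4 replaces that factor by a constant and a small additive term, using a less explicit prior. Theorem 5 gives limits that hold for all methods.

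**2. Notation and framework.** Let $n,K\ge3$. The design $\nu$ is any distribution of $x$ on $[-1,1]^K$. Given $x$, the response has density $p_\beta=f(y,x^T\beta)$, where
$$f(y,h)=\exp\{a(h)y+b(h)\},\qquad h\in\mathbb R,$$
with respect to a measure on $\mathbb R$ that is not concentrated at one point. The function $a$ is continuously differentiable and $a'$ never vanishes. This covers logistic, probit, Poisson and exponential regression, and normal regression with known variance.

The data $D^n=(x^{(i)},y^{(i)})_{i=1}^n$ are i.i.d. from $p^*=p_{\beta^*}$, and $E^*$ denotes their expectation. Put $d(p,p^*)^2=E_x\int(\sqrt p-\sqrt{p^*})^2$ and
$$\mathrm{Risk}(\beta^*)=E^*\int d(p_\beta,p^*)^2\,\pi(d\beta|D^n).$$

We write $|u|$ for the $\ell_1$ norm of a vector and $|\gamma|$ for the size of a set. **Throughout, $|\beta^*|\le B$**, except in Theorem 5(ii). Positive constants $c,C,c_0,\dots$ depend only on $f$ and $B$, unless stated otherwise. The unnumbered ones may change from line to line.

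Let $\Sigma=Exx^T$ and $\|u\|^2=u^T\Sigma u$. Let $\Sigma_\gamma$ be the principal submatrix indexed by $\gamma$, and let $\mathrm{ch}_m$ denote the $m$th largest eigenvalue. Define
$$\Delta_\beta(r)=\min_{|\gamma|\le r}\sum_{j\notin\gamma}|\beta_j|,\qquad \Lambda(m)=\max_{|\gamma|=2m}\mathrm{ch}_m(\Sigma_\gamma),$$
with $\Lambda(m)=0$ if $2m>K$. Since $\operatorname{tr}\Sigma_\gamma\le2m$, we always have $\Lambda(m)\le2$. Our rates are expressed through
$$\rho_\beta(m)=\frac{\Lambda(m)\,\Delta_\beta(2m)^2}{m},\qquad \mathcal E_\beta(N)=\min_{m\ge1}\Big\{\frac mN+\rho_\beta(m)\Big\}. \tag{2}$$
We also put $L=\ln(nK)$ and $\tau_n=(\ln K)(\ln n)^2/n$.

The vectors at least as sparse as $\beta$ form the set
$$\Theta(\beta)=\{u:\Delta_u(r)\le\Delta_\beta(r)\text{ for all }r\ge0\}.$$
A *sparsity class* is a set $\Theta\subset\{|\beta|\le B\}$ that contains $\Theta(\beta)$ whenever it contains $\beta$. Any upper bound on the tail function defines one; the $s$-sparse vectors with $|\beta|\le B$ are an example. The $\ell_q$ balls of radius at most $B$, $0<q\le1$, are also sparsity classes. For $q<1$ this follows from
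$$\sum_j|\beta_j|^q=q(1-q)\int_0^\infty\min_r\{rt+\Delta_\beta(r)\}\,t^{q-2}\,dt,$$
in which the minimum equals $\sum_j\min(|\beta_j|,t)$.

Our benchmark is
$$R_N(\nu,\Theta)=\inf_{\hat p}\sup_{\beta\in\Theta}E_\beta\, d(\hat p,p_\beta)^2.$$
The infimum is over all conditional density estimators based on $N$ observations. They may depend on both $\nu$ and $\Theta$.

**3. Prior specifications.** We consider three priors.

*Prior I* is that of [13]. Fix integers $1\le r\le\bar r<K$. Include each variable independently with probability $r/K$, and condition on $|\gamma|\le\bar r$. Given $\gamma$, let $\beta_\gamma\sim N(0,V_\gamma)$. Put
$$v_-=\max_{|\gamma|=r}\mathrm{ch}_1(V_\gamma^{-1}),\qquad v_+=\max_{|\gamma|=r}\mathrm{ch}_1(V_\gamma).$$

*Prior II* has no tuning parameters. Include each variable independently with probability $1/(nK^2)$, and give the included coefficients independent $N(0,1)$ distributions.

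*Prior III* depends on $f$, $B$ and the observed covariates, but not on the responses. Round each $x_j^{(i)}$ toward zero to a multiple $\check x_j^{(i)}$ of $1/n$, and put $\|u\|_n^2=n^{-1}\sum_i(u^T\check x^{(i)})^2$. Rounding leaves finitely many cases, so the choices below are measurable. It has little other effect, since
$$\Big|n\|u\|_n^2-\sum_i(u^Tx^{(i)})^2\Big|\le2|u|^2. \tag{3}$$

Let $k_0=\lceil\log_2n\rceil$. Let $\mathcal F$ consist of the classes $F=\{\beta:\Delta_\beta(r)\le\delta(r),\ 0\le r<K\}$, where $\delta$ is nonincreasing with values in $\{B,B/2,\dots,B2^{-k_0},0\}$. There are at most $(K+1)^{k_0+1}$ of them. For each $F$, proceed as follows.

1. Let $M_F(t)$ be the largest size of a subset of $F$ whose pairwise $\|\cdot\|_n$ distances lie in $(t,4t]$. Let $\varepsilon_F$ be the least $t\in\{2^k/\sqrt n:k=0,1,\dots\}$ with $\ln M_F(t)\le nt^2$.
2. Choose a maximal set $\mathcal N_F\subset F$ with pairwise distances greater than $\varepsilon_F$.
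3. For each $\beta\in\mathcal N_F$, choose $\tilde\beta$ with the fewest nonzero entries subject to $|\tilde\beta|\le5B$ and $\|\tilde\beta-\beta\|_n\le6\varepsilon_F$.

The prior picks a pair $(F,\beta)$, $\beta\in\mathcal N_F$, with probability proportional to $\exp(-\alpha n\varepsilon_F^2)$. It proposes the coefficients $\tilde\beta$, and $\gamma$ is their support. The constant $\alpha=\alpha(f,B)$ is fixed in the proof of Theorem 4.

**4. Convergence results for GLM.** Define
$$A(r)=\min\Big\{\Delta_{\beta^*}(r)^2,\ \min_{1\le m\le r/5}\rho_{\beta^*}(m)\Big\},$$
where an empty minimum is infinite.

THEOREM 1. *Use Prior I. There is $c>0$ such that, for every design, every $|\beta^*|\le B$ and every $\varepsilon\in(0,1]$ with*
$$\bar r\ln(2K/\varepsilon)+v_-+r\ln^+v_++nA(r)\le cn\varepsilon^2, \tag{4}$$
*we have*
$$E^*\pi[d(p_\beta,p^*)>\varepsilon\,|\,D^n]\le4e^{-cn\varepsilon^2}. \tag{5}$$

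REMARK 1 (*Comparison with* [13]). Theorem 1 of [13] assumes that each of $1$, $\bar r\ln(1/\varepsilon^2)$, $\bar r\ln K$, $v_-$, $r\ln v_+$ and $n\Delta_{\beta^*}(r)$ is $o(n\varepsilon^2)$. Since $A(r)\le B\Delta_{\beta^*}(r)$, this implies (4) for large $n$. Then (5) gives the strongest conclusion, (iii), of that theorem. Its further conditions, on the growth of the link function and on $1\ll r\ll K$, are not needed. For $r\ge5$, the bias $\Delta_{\beta^*}(r)$ has been replaced by a quantity of order at most $\Delta_{\beta^*}(2\lfloor r/5\rfloor)^2/r$.

THEOREM 2. *Use Prior II. For every design and every $|\beta^*|\le B$, (5) holds whenever $C\mathcal E_{\beta^*}(n/L)\le\varepsilon^2\le1$. Moreover,*
$$\mathrm{Risk}(\beta^*)\le C\mathcal E_{\beta^*}(n/L)=C\min_{m\ge1}\Big\{\frac{m\ln(nK)}n+\frac{\Lambda(m)\Delta_{\beta^*}(2m)^2}m\Big\}.$$

Taking $m=\lceil(n/L)^{1/(2u+v+2)}\rceil$ gives the following.

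COROLLARY 1. *In Theorem 2, suppose that $L\le n$, $\Delta_{\beta^*}(r)\le B_1r^{-u}$ and $\Lambda(m)\le B_2m^{-v}$ for all $r,m\ge1$, where $u,v\ge0$. Then, with $C$ also depending on $B_1$ and $B_2$,*
$$\mathrm{Risk}(\beta^*)\le C(L/n)^{(2u+v+1)/(2u+v+2)}.$$

REMARK 2 (*The rates in the Example*). The values $u=0$ and $v=0$ are always available, and $\beta_j^*=j^{-2}$ has $u=1$.

For splines, let $x_j=(z-t_j)_+^3$, with $z$ uniform on $[0,1]$ and arbitrary knots $t_j\in[0,1]$. For $m\ge8$, the piecewise cubics on $J=\lfloor m/8\rfloor$ equal intervals form a space of dimension at most $m/2$. Each $x_j$ has squared $L_2$ distance at most $J^{-7}$ from this space. Hence, for $|\gamma|=2m$, $\Sigma_\gamma$ is a matrix of rank at most $m/2$ plus a positive semidefinite matrix of trace at most $2mJ^{-7}$. Weyl's inequality gives $\Lambda(m)\le4J^{-7}$, so $v=7$.

In the other column, (1) forces $\varepsilon^2\gg(\ln K/n)^{1/2}$ when $\beta_j^*=j^{-2}$. For Poisson regression with $V_\gamma=I$, the link condition of [13] also requires $r^4=o(n\varepsilon^2)$, which forces $\varepsilon^2\gg n^{-1/5}$. When $|\beta_j^*|=1/K$, (1) cannot hold with $\varepsilon\le1$.

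The next result shows that (2) describes the difficulty of each individual design.

THEOREM 3. *Let $\nu$ be any design, $\Theta$ any sparsity class and $N\ge1$ an integer. Assume the nondegeneracy condition*
$$|\beta|^2\max_jEx_j^2\ge1/N\quad\text{for some }\beta\in\Theta. \tag{6}$$

(i) *We have $R_N(\nu,\Theta)\ge c\sup_{\beta\in\Theta}\mathcal E_\beta(N)$.*

(ii) *If $N=\lfloor n/L\rfloor$, then Prior II satisfies*
$$\sup_{\beta^*\in\Theta}\mathrm{Risk}(\beta^*)\le C\min\{R_N(\nu,\Theta),\ L\,R_n(\nu,\Theta)\}.$$

Condition (6) excludes only classes on which the estimate $\beta=0$ already has risk $O(1/N)$.

THEOREM 4 (No logarithmic factor). *Use Prior III. For every design $\nu$ and every $|\beta^*|\le B$,*
$$E^*\int\Big\{d(p_\beta,p^*)^2+\frac{|\gamma|}n\Big\}\pi(d\beta|D^n)\le C\{R_n(\nu,\Theta(\beta^*))+\tau_n\}.$$
*In particular, $\sup_{\beta^*\in\Theta}\mathrm{Risk}(\beta^*)\le CR_n(\nu,\Theta)$ for every design and sparsity class with $R_n(\nu,\Theta)\ge\tau_n$.*

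For polynomially growing $K$, the last condition holds whenever the minimax risk is of larger order than $(\ln n)^3/n$. The posterior then attains the exact minimax rate while selecting $O(nR_n)$ variables on average.

**5. Implications of posterior convergence.** By convexity of $d^2$, the posterior mean density $\hat p$ satisfies $E^*d(\hat p,p^*)^2\le\mathrm{Risk}(\beta^*)$. Theorems 2 and 3 therefore identify the minimax risk of each design up to a factor of order $L$. Under (6) with $N=n$,
$$c\sup_{\beta\in\Theta}\mathcal E_\beta(n)\le R_n(\nu,\Theta)\le C\sup_{\beta\in\Theta}\mathcal E_\beta(n/L).$$

For binary responses, let $\hat\mu$ and $\mu^*$ be the mean functions of $\hat p$ and $p^*$. The classifier $I[\hat\mu>1/2]$ exceeds the Bayes error by at most $2E_x|\hat\mu-\mu^*|\le2d(\hat p,p^*)$. Its expected excess error is thus at most $2\,\mathrm{Risk}(\beta^*)^{1/2}$.

**6. Limits of adaptation.** In this section an estimator uses $n$ observations and may know $\Theta$, but not $\nu$.

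THEOREM 5. *Consider logistic regression. The constants below are absolute.*

(i) *Let $\Theta$ be the unit $\ell_1$ ball, let $K$ be sufficiently large with $\ln K\le n$, and let $1/\ln K\le\eta\le1/2$. Put $\omega=\ln K/\{32n\ln(2/\eta)\}$. For every estimator $\hat p$ there are a design $\nu$ and $\beta^*\in\Theta$ such that*
$$E^*d(\hat p,p^*)^2\ge c\omega,\qquad R_N(\nu,\Theta)\le C(1/N+\eta\omega)\quad\text{for all }N.$$

(ii) *Let $1<k<\infty$, let $q\ge3k^2/\{2(k-1)\}$ be an integer, and let $K=n^{2q}$ with $n$ sufficiently large. Let $\Theta$ be the unit $\ell_k$ ball. For every estimator $\hat p$ there are a design $\nu$ and $\beta^*\in\Theta$ such that*
$$E^*d(\hat p,p^*)^2\ge c,\qquad R_n(\nu,\Theta)\le C/n.$$

REMARK 3 (*Sharpness*). Taking $\eta=1/\ln K$ and $N=n$ shows that the additive term in Theorem 4 must be at least of order $\ln K/(n\ln\ln K)$. Taking $\eta$ fixed and arbitrarily small shows that no method has risk $O(R_N)$ on all designs if $N\gg n/\ln K$. So for $K\ge n$, the sample size $N$ in Theorem 3(ii) has the largest possible order. Part (ii) bears on the question in Section 9 of [13] about $\ell_k$-summable coefficients: optimality for each design extends to no finite $k>1$.

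**7. General prior.** Theorems 1 and 2 follow from the next result. Unlike Condition (O) of [13], it places no restriction on the prior tails of the coefficients. Let
$$S_\eta=\{\beta:|\beta|\le5B+1,\ \|\beta-\beta^*\|\le\eta\}.$$

THEOREM 6. *There is $c_0\in(0,1)$ with the following property. Let $|\beta^*|\le B$, let the prior not depend on the data, and let $\varepsilon\in(0,1]$ and $H=c_0n\varepsilon^2$. Suppose that*

(N) *$n\eta^2-\ln\pi(S_\eta)\le c_0H$ for some $\eta>0$;*

(O) *$s\ln(2K/\varepsilon)\le H$ and $\pi(|\gamma|>s)\le e^{-H}$ for some integer $s\ge1$.*

*Then $E^*\pi[d(p_\beta,p^*)>\varepsilon|D^n]\le4e^{-c_0H}$.*

**8. Proofs.** We begin with four lemmas. The first shows that one quantity, $\rho_\beta(m)$, controls both the error of a small model and the size of a hard subproblem.

Its proof combines maximal-volume column selection (Gu and Eisenstat [8]) with Maurey's sampling argument [17]. Related volume arguments appear in [23] and in Li and Siegel [15], who bound greedy approximation errors by entropy numbers. We add a ridge term to keep the $\ell_1$ norm of the approximation bounded, as is needed for nonnormal responses.

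LEMMA 1. *Let $\Sigma$ be any positive semidefinite matrix, $\beta\in\mathbb R^K$ and $m\ge1$.*

(i) *Some $\tilde\beta$ with at most $5m$ nonzero entries satisfies $|\tilde\beta|\le5|\beta|$ and $\|\tilde\beta-\beta\|^2\le4\rho_\beta(m)$.*

(ii) *If $\rho_\beta(m)>0$, there is an $m$-dimensional subspace $U$, on which $\|\cdot\|$ is a norm, such that $\{u\in U:\|u\|^2\le\rho_\beta(m)/2\}\subset\Theta(\beta)$.*

PROOF. (i) If $\Delta_\beta(2m)=0$, take $\tilde\beta=\beta$. Otherwise $2m<K$. Let $u$ be $\beta$ with its $2m$ largest entries in absolute value set to zero, so that $|u|=\Delta_\beta(2m)$.

Fix $\ell>\Lambda(m)$, and put $G=\Sigma+\ell I$ and $\|w\|_G^2=w^TGw$. Choose $\gamma$ of size $2m$ to maximize $\det G_\gamma$. Let $P$ be the $G$-orthogonal projection onto the span of the coordinate vectors $e_i$, $i\in\gamma$. We claim that
$$t_j:=\|(I-P)e_j\|_G^2\le4\ell\qquad\text{for all }j. \tag{7}$$

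This is trivial for $j\in\gamma$. Otherwise let $\gamma'=\gamma\cup\{j\}$, so that $t_j=\det G_{\gamma'}/\det G_\gamma$. By Cramer's rule and maximality,
$$(G_{\gamma'}^{-1})_{ii}=\frac{\det G_{\gamma'\setminus\{i\}}}{\det G_{\gamma'}}\le\frac1{t_j},\qquad i\in\gamma'.$$
At least $m+1$ eigenvalues of $\Sigma_\gamma$ are at most $\Lambda(m)$. By interlacing, at least $m+1$ eigenvalues of $G_{\gamma'}$ are at most $2\ell$. Therefore
$$\frac{m+1}{2\ell}\le\operatorname{tr}G_{\gamma'}^{-1}\le\frac{2m+1}{t_j},$$
which proves (7).

Let $Z$ be the average of $m$ independent vectors, each equal to $|u|\operatorname{sgn}(u_j)e_j$ with probability $|u_j|/|u|$. Then $EZ=u$, and (7) gives $E\|(I-P)(u-Z)\|_G^2\le4\ell|u|^2/m$. Fix a realization that satisfies this bound, and put $w=Z+P(u-Z)$. This vector has at most $3m$ nonzero entries, and
$$\|u-w\|^2+\ell\|u-w\|_2^2\le4\ell|u|^2/m.$$
Summing over the support of $w$ gives
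$$|w|\le|u|+\sqrt{3m}\,\|u-w\|_2\le(1+2\sqrt3)|u|\le5|u|.$$

The vectors with at most $3m$ nonzero entries and $\ell_1$ norm at most $5|u|$ form a compact set. Letting $\ell\downarrow\Lambda(m)$, we find such a $w$ with $\|u-w\|^2\le4\rho_\beta(m)$. Take $\tilde\beta=\beta-u+w$.

(ii) Let $\gamma$ attain $\Lambda(m)$. Let $U$ be spanned by the top $m$ eigenvectors of $\Sigma_\gamma$, extended by zeros. For $u$ in the stated ball,
$$|u|^2\le2m\|u\|_2^2\le2m\|u\|^2/\Lambda(m)\le\Delta_\beta(2m)^2.$$
Thus $\Delta_u(r)\le\Delta_\beta(r)$ for $r\le2m$. For larger $r$, $\Delta_u(r)=0$. □

LEMMA 2. *Write $f_h=f(\cdot,h)$. There is $\theta\in(0,1/2]$, depending only on $f$ and $B$, such that for $|h|,|h'|\le5B+1$ and $u=h-h'$,*
$$cu^2\le\int(\sqrt{f_h}-\sqrt{f_{h'}})^2\le\int f_h\ln(f_h/f_{h'})\le Cu^2, \tag{8}$$
$$\int f_h(f_{h'}/f_h)^\theta\le e^{-cu^2},\qquad\int f_h(f_{h'}/f_h)^{-\theta}\le1+Cu^2. \tag{9}$$

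PROOF. The function $\Phi(\xi)=\ln\int e^{\xi y}$ is finite on the open interval $a(\mathbb R)$. It is therefore smooth there, with $\Phi''>0$. Put $\xi=a(h)$ and $\xi'=a(h')$, so that $c|u|\le|\xi-\xi'|\le C|u|$.

Choose $\theta$ so small that all points $\xi+t(\xi'-\xi)$ with $-\theta\le t\le1$ lie in a fixed compact subinterval of $a(\mathbb R)$. The error formula for linear interpolation gives
$$\ln\int f_h(f_{h'}/f_h)^t=\Phi(\xi+t(\xi'-\xi))-(1-t)\Phi(\xi)-t\Phi(\xi')=\tfrac12t(t-1)\Phi''(\bar\xi)(\xi-\xi')^2,$$
with $\bar\xi$ in that subinterval. The cases $t=1/2$ and $t\to0$ give the outer bounds in (8), and $t=\pm\theta$ gives (9). The middle inequality in (8) holds for all densities. □

The next lemma tests against alternatives with unbounded coefficients. Vapnik–Chervonenkis classes are used for a similar purpose by Chen [3].

LEMMA 3. *For each integer $s\ge1$ and $\varepsilon\in(0,1]$, there is a test $\phi$ with*
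$$E^*\phi\le e^{Cs\ln(2K/\varepsilon)-cn\varepsilon^2},\qquad E_\beta(1-\phi)\le e^{-cn\varepsilon^2},$$
*for every $\beta$ with at most $s$ nonzero entries and $d(p_\beta,p^*)>\varepsilon$.*

PROOF. Let $T(y)=e^y/(1+e^y)$ and $g(h)=\int Tf_h$. The derivative $g'(h)=a'(h)\operatorname{cov}_h(T(y),y)$ is continuous and never zero. So $g$ is monotone, and
$$|g(h)-g(h')|\ge c\min(1,|h-h'|)\qquad\text{for }h\in\mathbb R,\ |h'|\le B.$$
Put $w_\beta(x)=g(x^T\beta)-g(x^T\beta^*)$, and write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. By (8), and since squared Hellinger distances are at most 2, every alternative has $\|w_\beta\|_\nu\ge\zeta:=c\varepsilon$.

On a fixed support of size at most $s$, the functions $g(x^T\beta)$ are a monotone transform of a vector space of dimension at most $s$. They thus have pseudo-dimension at most $s$. Haussler [10] shows that such a class of $[0,1]$-valued functions has $L_1(\nu)$ packing number at most $e(s+1)(2e/t)^s$ at scale $t\le1$. Let $W$ be a maximal $\zeta/4$-separated set, in $\|\cdot\|_\nu$, of the functions $w_\beta$ of the alternatives. Taking $t=\zeta^2/16$ and summing over at most $K^s$ supports gives $\ln|W|\le Cs\ln(2K/\varepsilon)$.

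Reject if, for some $w\in W$,
$$\frac1n\sum_iw(x^{(i)})\{T(y^{(i)})-g(x^{(i)T}\beta^*)\}>\frac12\|w\|_\nu^2.$$
The summands are bounded by 1 and have second moment at most $\|w\|_\nu^2$. Under $p^*$ their mean is zero. Under an alternative $\beta$, choose $w\in W$ within $\zeta/4$ of $w_\beta$. The mean is then $E_xww_\beta\ge\frac34\|w\|_\nu^2$. By Bernstein's inequality, a one-sided deviation of $\|w\|_\nu^2/4$ has probability at most $e^{-n\zeta^2/40}$. A union bound under $p^*$ finishes the proof. □

The last lemma is known in substance. We prove it by the sampling device of Schapire et al. [19], applied at dyadic levels as in Haviv and Regev [11].

LEMMA 4. *There are $C_2\ge1$ and an event $\Omega$, determined by the covariates and of probability at least $1-1/n$, on which all $|u|\le6B$ satisfy*
$$\|u\|^2\le C_2(\|u\|_n^2+\tau_n),\qquad\|u\|_n^2\le C_2(\|u\|^2+\tau_n).$$

PROOF. By scaling and (3), it suffices to treat $|u|\le1$ and the empirical distribution $\nu_n$ of the unrounded covariates. Let $(Q,Q')$ be $(\nu,\nu_n)$ in either order. For a fixed set $S$, Markov's inequality applied to $e^{\pm n\nu_n(S)}$ shows that
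$$Q(S)\le2Q'(S)+2z/n \tag{10}$$
fails with probability at most $e^{-z}$.

For $t=2^{-1},\dots,2^{-k_0}$, let $U_t$ be the set of averages of $m_t=\lceil32t^{-2}\ln(2n)\rceil$ vectors from $\{0,\pm e_1,\dots,\pm e_K\}$. Put $z_t=\ln(2nk_0|U_t|)$, so that $t^2z_t\le C\ln n\ln K$. Let $\Omega$ be the event that (10) holds with $z=z_t$, in both orders, for all $t$ and all sets $\{x:|x^Tv|>3t/4\}$ with $v\in U_t$. Its probability is at least $1-1/n$.

Given $u$, let $V\in U_t$ be an average of $m_t$ independent such vectors, each with mean $u$. By Hoeffding's inequality, $P(|x^T(V-u)|>t/4)\le1/n$ for every $x$. Averaging (10) over $V$ gives, on $\Omega$,
$$Q(|x^Tu|>t)\le2Q'(|x^Tu|>t/2)+(3+2z_t)/n.$$
Multiply by $t^2$ and sum over the $k_0$ levels. The result follows because, for $|h|\le1$,
$$h^2\le n^{-2}+4\sum_tt^2I[|h|>t],\qquad\sum_tt^2I[|h|>t/2]\le\tfrac{16}3h^2.\qquad\square$$

Below, $\mathcal L(\beta)=\prod_i(p_\beta/p^*)(x^{(i)},y^{(i)})$.

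PROOF OF THEOREM 6. We use the testing argument of Ghosal, Ghosh and van der Vaart [5]. For small $c_0$, condition (O) makes both errors in Lemma 3 at most $e^{-H}$. By Fubini's theorem and (O),
$$E^*\Big[(1-\phi)\int_{d(p_\beta,p^*)>\varepsilon}\mathcal L\,d\pi\Big]\le2e^{-H}.$$

Let $Z=\int\mathcal L\,d\pi$. Restricting the integral to $S_\eta$ and applying Jensen's inequality and (9), we get $E^*Z^{-\theta}\le\pi(S_\eta)^{-\theta}e^{Cn\eta^2}$. By (N), this is at most $e^{\theta H/4}$ for small $c_0$. Hence $P^*(Z\le e^{-H/2})\le e^{-\theta H/4}$.

The expected posterior probability is therefore at most $e^{-H}+e^{-\theta H/4}+2e^{-H/2}$. This is at most $4e^{-c_0H}$ when $c_0\le\theta/4$. □

PROOF OF THEOREM 1. Condition (O) holds with $s=\bar r$ if the constant in (4) is at most $c_0$.

*Checking condition* (N). By truncation of $\beta^*$ or by Lemma 1(i), there is $\tilde\beta$, supported in a model $\gamma$ of size $r$, with $|\tilde\beta|\le5B$ and $\|\tilde\beta-\beta^*\|^2\le4A(r)$. In this model, the cube with center $\tilde\beta$ and side $c_0\varepsilon/r$ lies in $S_\eta$ for $\eta=2A(r)^{1/2}+c_0\varepsilon/2$. Note that $n\eta^2\le8nA(r)+c_0H/2$.

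The model has prior probability at least $(r/K)^r(1-r/K)^{K-r}\ge(eK)^{-r}$. Bounding the normal density from below on the cube gives
$$-\ln\pi(S_\eta)\le r\ln(eK)+\frac r2\ln(2\pi v_+)+\frac{(5B+1)^2}2v_-+r\ln\frac r{c_0\varepsilon}.$$
This bound plus $8nA(r)$ is at most $C$ times the left side of (4). So (N) holds when the constant in (4) is small, and Theorem 6 applies. □

PROOF OF THEOREM 2. Since $\varepsilon^2\ge CL/n$ with $C$ large, we have $\ln(2K/\varepsilon)\le L$ and $s:=\lfloor H/L\rfloor\ge1$. A union bound gives $\pi(|\gamma|>s)\le(nK)^{-(s+1)}\le e^{-H}$. This is (O).

Let $m$ attain $\mathcal E_{\beta^*}(n/L)$. Take $\tilde\beta$ from Lemma 1(i), and a model $\gamma$ of size $\min(5m,K)$ containing its support. This model has prior probability at least $\frac12e^{-2|\gamma|L}$. The cube of side $1/(nK)$ about $\tilde\beta$ has conditional probability at least $e^{-CmL}$, and lies in $S_\eta$ for $\eta=2\rho_{\beta^*}(m)^{1/2}+1/n$. Thus
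$$n\eta^2-\ln\pi(S_\eta)\le Cn\mathcal E_{\beta^*}(n/L).$$
This gives (N), and hence (5).

Finally, $d^2\le2$ implies $\mathrm{Risk}(\beta^*)\le2\int_0^1E^*\pi(d^2>t|D^n)\,dt$. By (5), this is at most $C\mathcal E_{\beta^*}(n/L)+C/n$, and $\mathcal E_{\beta^*}(n/L)\ge1/n$. □

PROOF OF THEOREM 3. Fix $\beta\in\Theta$ and suppose that $\rho_\beta(m)>m/N$. Let $u_1,\dots,u_m$ be a $\|\cdot\|$-orthonormal basis of the space in Lemma 1(ii). For $\kappa\le1/2$, the vectors
$$\beta_\sigma=\kappa N^{-1/2}\sum_i\sigma_iu_i,\qquad\sigma\in\{\pm1\}^m,$$
belong to $\Theta$.

By (8), $d(p_{\beta_\sigma},p_{\beta_{\sigma'}})^2$ is at least $c\kappa^2/N$ times the Hamming distance between $\sigma$ and $\sigma'$. By (8) and Pinsker's inequality, neighboring vertices give sample distributions at total variation distance at most $1/2$, if the constant $\kappa$ is small. Assouad's lemma [20] then says that any estimator of $\sigma$ has expected Hamming error at least $m/4$ at some vertex. Replacing $\hat p$ by the nearest $p_{\beta_\sigma}$ at most doubles its distance from the truth. Hence
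$$\rho_\beta(m)>m/N\quad\text{implies}\quad R_N(\nu,\Theta)\ge cm/N. \tag{11}$$
Under (6), the same argument applies to the two points $\pm\kappa(NEx_j^2)^{-1/2}e_j\in\Theta$, where $j$ maximizes $Ex_j^2$. It gives $R_N\ge c/N$.

Let $m_0$ be the least $m$ with $\rho_\beta(m)\le m/N$. Then $\mathcal E_\beta(N)\le2m_0/N$. If $m_0\ge2$, apply (11) with $m_0-1$. If $m_0=1$, use $R_N\ge c/N$. This proves (i).

For (ii), note that $\mathcal E_\beta(n/L)\le\min\{\mathcal E_\beta(N),L\mathcal E_\beta(n)\}$. Combine Theorem 2 with (i) at sample sizes $N$ and $n$. □

PROOF OF THEOREM 4. Priors on nets go back to [5], and weights of this form to work on Bayesian adaptation such as [6]. The third step below adapts the argument of Barron and Cover [1]. Write $q_F=n\varepsilon_F^2$. Then $1\le q_F\le Cn$, since $M_F(t)=1$ for $t\ge2B$.

*Bounding the model sizes.* Let $\beta\in F$ and $m=\lceil2q_F\rceil$. In this step, apply Lemma 1 and compute $\rho_\beta$ with the Gram matrix of $\|\cdot\|_n$. If $\rho_\beta(m)\ge8\varepsilon_F^2$, then $F\supset\Theta(\beta)$ contains an $m$-dimensional ball of radius $2\varepsilon_F$. A volume comparison gives $M_F(\varepsilon_F)\ge2^m>e^{q_F}$, a contradiction. So $\rho_\beta(m)<8\varepsilon_F^2$, and the vector of Lemma 1(i) is eligible in step 3 of the construction. Every model proposed from $F$ therefore has
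$$|\gamma|\le5m\le15q_F. \tag{12}$$

*Counting the net points.* Since $\kappa F\subset F$ for $0\le\kappa\le1$, the function $M_F$ is nonincreasing. A ball of radius $2\varepsilon_F$ contains at most $e^{q_F}$ points of $\mathcal N_F$. For $k\ge2$, take a maximal $2^{k-1}\varepsilon_F$-separated subset of the net points in a ball of radius $2^k\varepsilon_F$. It has at most $M_F(2^{k-1}\varepsilon_F)\le e^{q_F}$ elements, and balls of half the radius about them cover those net points.

By induction, any ball of radius $2^k\varepsilon_F$ contains at most $e^{kq_F}$ points of $\mathcal N_F$. Also, $\|\tilde\beta-\beta^*\|_n^2\ge\frac12\|\beta-\beta^*\|_n^2-36\varepsilon_F^2$. Summing over dyadic shells gives, for any $c_1>0$,
$$\sum_{\beta\in\mathcal N_F}e^{-c_1n\|\tilde\beta-\beta^*\|_n^2}\le e^{36c_1q_F}\Big\{e^{q_F}+\sum_{k\ge2}e^{(k-c_14^{k-1}/2)q_F}\Big\}\le e^{C_1q_F}. \tag{13}$$
Here $C_1$ depends only on $c_1$, because $q_F\ge1$.

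*Bounding the posterior.* Define $\delta(r)=0$ if $\Delta_{\beta^*}(r)\le B2^{-k_0}$. Otherwise let $\delta(r)$ be $\Delta_{\beta^*}(r)$ rounded up to an allowed value. The corresponding class $F^*\in\mathcal F$ satisfies $F^*\subset2\Theta(\beta^*)$. Put $q_*=q_{F^*}$.

Let $r_0$ be the first $r$ with $\Delta_{\beta^*}(r)\le B2^{-k_0}$. Keeping only the $r_0$ largest entries of $\beta^*$ gives a point of $F^*$ within $\ell_1$ distance $B/n$ of $\beta^*$. So some vector $\beta_0$ proposed from $F^*$ has $\|\beta_0-\beta^*\|_n\le7\varepsilon_{F^*}+B/n$.

The posterior probability of a pair $(F,\beta)$ is at most 1, and also at most
$$e^{-\alpha(q_F-q_*)}\mathcal L(\tilde\beta)/\mathcal L(\beta_0).$$
It is therefore at most the $(\theta/2)$th power of this ratio. Let $E_X$ denote expectation given the covariates. The Cauchy–Schwarz inequality, (9) and (3) give
$$E_X\pi(F,\beta|D^n)\le\exp\{-\tfrac12\theta\alpha(q_F-q_*)-2c_1n\|\tilde\beta-\beta^*\|_n^2+Cq_*\},$$
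with $c_1$ and $C$ independent of $\alpha$. Now fix $\alpha=2(1+C_1)/\theta$. By (13),
$$E_X\sum_{F,\beta}\pi(F,\beta|D^n)\exp\{q_F+c_1n\|\tilde\beta-\beta^*\|_n^2\}\le|\mathcal F|e^{Cq_*}.$$
Jensen's inequality, (12) and $\ln|\mathcal F|\le Cn\tau_n$ yield
$$E_X\int\Big\{\|\beta-\beta^*\|_n^2+\frac{|\gamma|}n\Big\}\pi(d\beta|D^n)\le C(\varepsilon_{F^*}^2+\tau_n), \tag{14}$$
where $\beta$ now denotes the proposed coefficient vector.

*Comparing with the minimax risk.* Work on the event $\Omega$ of Lemma 4. Put $t=\varepsilon_{F^*}/2$ and suppose that $t^2\ge4C_2\tau_n$. Then $nt^2\ge4$, so $t$ lies on the grid of step 1 of the construction. By minimality, $M_{F^*}(t)>e^{nt^2}$. Lemma 4 shows that the corresponding points have pairwise squared $\|\cdot\|$ distances between $t^2/(2C_2)$ and $17C_2t^2$.

Multiply these points by a small constant $\kappa\le1/2$, which puts them in $\Theta(\beta^*)$. By (8), their densities are $ct$-separated in $d$, and their $n$-sample Kullback–Leibler divergences are at most $nt^2/4$. By Fano's inequality [20], any rule for identifying one of them from a fresh sample has maximal error probability at least
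$$1-\frac{nt^2/4+\ln2}{nt^2}\ge\frac12.$$
Hence $R_n(\nu,\Theta(\beta^*))\ge ct^2$.

Whether or not $t^2\ge4C_2\tau_n$, we conclude that $\varepsilon_{F^*}^2\le C\{R_n(\nu,\Theta(\beta^*))+\tau_n\}$ on $\Omega$. On the same event, (8) and Lemma 4 give $d(p_\beta,p^*)^2\le C(\|\beta-\beta^*\|_n^2+\tau_n)$ for every proposed $\beta$. Insert both bounds in (14). Finally, $d^2+|\gamma|/n\le C$ always holds, so the complement of $\Omega$ contributes at most $C/n$. □

PROOF OF THEOREM 5. Let $\psi(h)=e^h/(1+e^h)$. Both parts use two observations.

First, suppose that a statistic $t(x)\in\{-1,0,1\}$, determined by $\nu$, has the following property: for each $\beta\in\Theta$ there is $|u|\le1$ with $E\{x^T\beta-ut(x)\}^2\le\zeta$. Then
$$R_N(\nu,\Theta)\le C(1/N+\zeta). \tag{15}$$
To see this, average the responses within each of the three cells of $t$, using $1/2$ for an empty cell. This estimates $E(y|t)$ with integrated mean squared error at most $C/N$. Both $E(y|t)$ and $\psi(x^T\beta)$ lie within $\sqrt\zeta$ of $\psi(ut)$ in $L_2(\nu)$. Clipping the estimate to $[1/4,3/4]$ does not increase its distance from $\psi(ut)$. After clipping, the squared Hellinger loss is at most 8 times the squared $L_2$ loss.

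Second, the squared Hellinger distance between two Bernoulli distributions is at least the squared difference of their means. So at any $x$ with $|x^T\beta^*|\ge1/2$, an estimated mean on the wrong side of $1/2$ incurs loss at least $c$.

(i) We adapt a construction of Golovnev, Pál and Szörényi [7]. Let $z=\pm1$ with probability $\omega/2$ each, and $z=0$ otherwise. If $z=0$, set $x=0$. If $z\ne0$, set $x_J=z$ and let the other coordinates be independent noise, equal to $\pm1$ with probability $\eta/2$ each and to 0 otherwise. Take $\beta^*=e_J$. For $|\beta|\le1$ we have $E(x^T\beta-\beta_Jx_J)^2\le\eta\omega$, so (15) bounds $R_N$ as claimed.

Now let $J$ be uniform, and add a test point $(x^{(0)},z^{(0)})$ conditioned on $z^{(0)}\ne0$. Compare this experiment with a reference experiment in which coordinate $J$ is also noise, while the responses still have means $\psi(z^{(i)})$. In the reference experiment, the sign of $z^{(0)}$ is independent of $(D^n,x^{(0)})$.

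Condition on $z^{(0)},\dots,z^{(n)}$, and let $M$ of them be nonzero. The likelihood ratio of the two experiments is
$$K^{-1}(2/\eta)^M\sum_jI[x_j^{(i)}=z^{(i)}\text{ for all }i],$$
and its reference variance is at most $(2/\eta)^M/K$. By Markov's inequality, $M\le1+8n\omega$ with probability at least $7/8$. In that case the variance is at most $2K^{-3/4}\ln K$.

For large $K$, the experiments are therefore within total variation distance $1/4$. Any guess of $z^{(0)}$ from $(D^n,x^{(0)})$ is then wrong with probability at least $1/4$. Since $P(z^{(0)}\ne0)=\omega$, the second observation shows that the risk, averaged over $J$, is at least $c\omega$.

(ii) Put $s=n^q$ and $\varrho=ns^{1/k-1}$. The hypothesis gives $q\ge6$ and $q\ge\frac32\max\{k,k/(k-1)\}$, so $\varrho\le1$. It suffices to treat the $\ell_k$ ball of radius $\varrho$, since multiplying the covariates by $\varrho$ converts it into the unit ball.

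Arrange the $K=s^2$ covariates in $s$ blocks of size $s$, and mark one covariate in each block. Let $z$ be a fair sign. Given $z$, let the covariates be independent signs, with mean $z/n$ if marked and mean 0 otherwise. Let $\beta^*$ equal $n/s$ at the marked positions and zero elsewhere, so that $\|\beta^*\|_k=\varrho$.

For $\|\beta\|_k\le\varrho$, let $u$ be $1/n$ times the sum of the marked entries of $\beta$. Hölder's inequality gives $|u|\le1$ and
$$E(x^T\beta-uz)^2\le\|\beta\|_2^2\le n^2\max(s^{2/k-2},s^{-2/k})\le1/n.$$
In addition,
$$E(x^T\beta^*-z)^2\le n^2/s\le n^{-4}. \tag{16}$$
Thus $t(x)=\operatorname{sgn}(x^T\beta^*)$ differs from $z$ with probability at most $n^{-4}$, and (15) gives $R_n\le C/n$.

Now choose the marks independently and uniformly, and add a test point indexed by $i=0$. By (16), generating the responses with means $\psi(z^{(i)})$ changes the experiment by at most $1/n$ in total variation. Given the $z^{(i)}$, the likelihood ratio of the covariates with respect to independent fair signs is
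$$\prod_{l=1}^s\frac1s\sum_{j\in\text{block }l}\ \prod_{i=0}^n\big(1+z^{(i)}x_j^{(i)}/n\big).$$
Its second moment is $[1+\{(1+n^{-2})^{n+1}-1\}/s]^s=1+O(1/n)$.

So any guess of $z^{(0)}$ from $(D^n,x^{(0)})$ is wrong with probability at least $1/2-o(1)$. By (16), $|x^{(0)T}\beta^*-z^{(0)}|\le1/2$ with probability $1-o(1)$. The second observation shows that the risk, averaged over the marks, is at least $c$. □

**9. Discussion.** With bounded covariates and summable coefficients, the minimax risk is governed, up to a logarithm, by two sequences: the tail sums $\Delta_\beta$ and the middle eigenvalues $\Lambda$. Small eigenvalues make the coefficients harder to identify, but they make the density easier to estimate. A standard variable selection prior benefits from this automatically.

Some limitations remain. The constants depend on $B$, so our results do not replace those for exactly sparse coefficients of growing norm in [9, 12, 14]. Unbounded covariates and unknown dispersion are not treated. Prior III is a theoretical construction, and we make no claim that it can be computed efficiently. Finally, the upper and lower bounds on the additive term in Theorem 4 differ by a factor of order $(\ln n)^2\ln\ln K$, and we do not know its exact order.
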